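# On the Largest Spread of an Interleaver

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread of an interleaver of blocklength $N$ is at most $s=\lfloor\sqrt{2N}\rfloor$. We ask how many interleavers meet this bound, and find that often none does. For every $N\ge5$ we show that the largest spread is $s$ or $s-1$. For the blocklengths with $2N<s^2+s$, which form half of all blocklengths, we parametrize all interleavers of spread $s$. In this range the bound can be met only if $N\equiv s \pmod 2$ and $\gcd(N,12)$ divides $s$, and these conditions are sufficient outside a set of density zero. Hence the bound fails for a fraction $95/144$ of the range. When $2N\ge s^2+s$ we meet the bound whenever $N$ and $s$ are both odd, or $N$ is prime. In particular, the largest spread is determined for every prime blocklength $N\ge5$.

## I. Introduction

A large spread is a standard design goal for the interleaver of a turbo code [2], [3]. For a permutation $\pi$ of $\mathbb Z_N$, the spread is [3]

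$$\min_{x\ne x'}\bigl(|x-x'|_N+|\pi(x)-\pi(x')|_N\bigr), \tag{1}$$

where $|z|_N$ is the distance from $z$ to the nearest multiple of $N$. Let $s_{\max}(N)$ be the largest spread at blocklength $N$, and let $K_t(N)$ be the number of interleavers with spread $t$. Throughout, $N\ge5$ and

$$s=\lfloor\sqrt{2N}\rfloor,\qquad r=2N-s^2. \tag{2}$$

We call $N$ *tight* if $r<s$ and *loose* otherwise. Each kind has density $1/2$.

Boutillon and Gnaedig [4] proved the sphere bound $s_{\max}(N)\le s$. For $N=2m^2$ it is met by linear interleavers [2] and by dithered-diagonal interleavers [3], and for $N=2^{2k-1}$ by quadratic polynomials [5]. Linear interleavers were reported in [2] to come close to it for other $N$. Mazumdar, Banerjee and Chaturvedi [1] describe $s$ as the maximum possible spread and ask for the distribution of the spread between $2$ and $s$. They evaluate the bottom term $K_2(N)$ exactly. The limit law for fixed spread, in the non-cyclic metric, was later found in [6].

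Our question concerns the top term: what is $K_s(N)$, and is it even positive?

Two related extremal problems have been solved. Without wrap-around, a given Manhattan separation is achievable at every length beyond an explicit threshold [7]. With wrap-around, but with rectangles in place of the diamonds defined by (1), Blackburn [9] proved a conjecture of [8] that the packing bound is correct to within one. Blackburn and Etzion [10] then found the exact optimum and classified the extremal permutations when the slack is small. Theirs is the closest earlier work, and our chains and dithers are analogues of their threads and jumpers. In their problem the permutation constraints run parallel to the sides of the packed shapes. Here they run diagonally, which changes the arithmetic.

Section II shows that spread $s-1$ can always be reached. Section III describes all interleavers of spread $s$ for tight $N$, and Section IV uses this to find when the bound fails. Section V treats two families of loose blocklengths, and Section VI states what remains open.

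## II. Interleavers Within One of the Bound

The *graph* of $\pi$ is $\{(x,y)\in\mathbb Z^2: y\equiv\pi(x) \bmod N\}$. For $t\le N$, the spread is at least $t$ exactly when distinct points of the graph are at Manhattan distance at least $t$.

We start from a classical lattice tiling by diamonds [2], [11] and prune it. Deleting one point costs at most one unit of spread (compare [7]). The key observation is that a whole run of suitably placed points costs at most two.

**Theorem 1:** For every $N\ge5$, $s_{\max}(N)\in\{s-1,s\}$.

**Proof:** For an integer $\sigma\ge4$ put $m=\lfloor\sigma/2\rfloor$, $m'=\sigma-m$ and
$$M=\lceil\sigma^2/2\rceil=m'(2m+1)-m .$$
The map $x\mapsto(2m+1)x$ permutes $\mathbb Z_M$. Its graph is the lattice generated by $(1,2m+1)$ and $(m',m)$. Up to sign, the nonzero lattice vectors with both coordinates less than $\sigma$ in absolute value are

$$\begin{aligned}&(m,m),\ (1-m,m+1),\ (1-2m,1)&&\text{for even }\sigma,\\&(m+1,m),\ (-m,m+1)&&\text{for odd }\sigma.\end{aligned}\tag{3}$$

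For even $\sigma$ this follows by writing a vector as $(im+j,\,im+j+2mj)$, which forces $|j|\le1$. For odd $\sigma$ the two listed vectors form an orthogonal basis of squared length $M>2m^2$. The only other candidates are then their sum and difference, and each of these has a coordinate of absolute value $\sigma$.

So this interleaver has spread $\sigma$. Taking $\sigma=s$ settles the case $r=0$.

If $r>0$, take $\sigma=s+1$. Then $q=M-N$ satisfies $1\le q\le2m$. Delete the points $t(m',m)$, $0\le t<q$, modulo $M$, and close up their rows and columns. The result is an interleaver of blocklength $N$.

Since $M-(2m-1)m'\ge m$, any two deleted columns are at least $m$ apart, and so are any two deleted rows. A coordinate difference $d\ge1$ therefore becomes at least
$$\psi(d)=d-\lceil(d-1)/m\rceil .$$
The function $\psi$ is nondecreasing. The loss $d-\psi(d)$ is $0$ for $d=1$, at most $1$ for $d\le m+1$, and at most $2$ for $d\le2m+1$. Thus each vector in (3) loses at most $2$ in length. Every other nonzero vector retains a coordinate of size at least $\psi(\sigma)\ge\sigma-2$. The new spread is at least $\sigma-2=s-1$. ∎

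## III. Interleavers That Meet the Bound

Let $N$ be tight. For $r>0$, a *factorization* will mean an ordered pair of positive integers $(a,b)$ with $ab=r$ and $a\equiv b\equiv s\pmod2$. Put
$$A_\pm=\frac{s\pm a}2,\quad B_\pm=\frac{s\pm b}2,\quad g=\gcd(B_+,B_-),\quad h=\gcd(A_+,A_-).$$
These are positive integers. Both $g$ and $h$ divide $s$, their product divides $r$, and

$$N=A_+B_++A_-B_-. \tag{4}$$

Let $(\theta_i)$ and $(\phi_j)$ be integer sequences with periods $g$ and $h$ respectively, and with $\theta_0=\phi_0=0$. Define

$$\begin{aligned}X(i,j)&=A_+i+\theta_i+B_-j-\phi_j,\\ Y(i,j)&=A_-i-\theta_i-B_+j-\phi_j.\end{aligned}\tag{5}$$

We call $(\theta,\phi)$ an *admissible dither* if the following hold.

- **(D1)** $\theta_{i+1}-\theta_i\ge-a/2$ and $\phi_{j+1}-\phi_j\ge-b/2$ for all $i,j$.
- **(D2)** $\gcd(gA_+,hB_-)=\gcd(gA_-,hB_+)=gh$.
- **(D3)** For $0\le i<g$ and $0\le j<h$, the values $X(i,j)$ are distinct modulo $gh$, and so are the values $Y(i,j)$.

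Let $W(a,b)$ be the number of admissible dithers. It is finite by (D1) and periodicity.

**Theorem 2:** Let $N\ge5$ be tight.

(i) If $r=0$, so that $N=2m^2$, then $K_s(N)=4m\cdot m!$.

(ii) If $r>0$, then $\pi$ has spread $s$ if and only if the graph of $\pi$ or of $\pi^{-1}$ is a translate of $\{(X(i,j),Y(i,j)):i,j\in\mathbb Z\}$, for some factorization and some admissible dither. Moreover,

$$K_s(N)=2N\sum_{(a,b)}W(a,b). \tag{6}$$

**Proof:** Use the coordinates $u=x+y$, $v=x-y$, in which the Manhattan distance is $\max(|\Delta u|,|\Delta v|)$. Attach the square $[u,u+s)\times[v,v+s)$ to each point of the graph. The spread is $s$ exactly when these squares are disjoint. In Steps 1–4 we assume that they are. The packing has periods $(N,N)$ and $(N,-N)$, and hence also $(2N,0)$ and $(0,2N)$.

*Step 1: counting squares on a line.* Let $n_w$ be the number of $x\in\mathbb Z_N$ with $x-\pi(x)\equiv w \pmod N$. In one period of length $2N$, the horizontal line $v=w$ meets $n_{w-s+1}+\dots+n_w$ squares. This number is at most $s$, because $2N<s(s+1)$. Its average over $w$ modulo $N$ is $s$. So it always equals $s$. Each line therefore has uncovered length $r$ per period, and

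$$n_w=n_{w-s}\quad\text{for all }w. \tag{7}$$

The same holds for vertical lines, by the symmetry $\pi\mapsto-\pi$.

If some $n_w$ equals $s$, then the support of $n$ is exactly $w+s\mathbb Z$. As $n$ also has period $N$, this forces $s\mid N$, hence $s\mid r$ and $r=0$.

*Step 2: chains.* Suppose that $n_w<s$ for all $w$. Then in each period some square meets both lines $v=w-1$ and $v=w$. Consider the gap, of length $\lambda$, between two consecutive squares that meet both lines. If this gap holds $t$ squares on one of the lines, then $ts\le\lambda\le ts+r$. So $t=\lfloor\lambda/s\rfloor$ on both lines.

Link the $t$ lower squares to the $t$ upper ones in left-to-right order. Linked squares differ by $s$ in $v$ and by at most $r$ in $u$. The links form *vertical chains*. Each vertical chain has one square on each horizontal line, and the chains appear in the same order on all these lines.

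*Step 3: the case $r=0$.* Here $s=2m$ and every line is fully covered. If some $n_w=s$, then $v$ is constant modulo $2m$ on the graph. Otherwise Step 2 shows that $u$ is constant modulo $2m$. Both cannot happen, since $x$ would then be constant modulo $m\ge2$.

Suppose $v\equiv c\pmod{2m}$. Modulo $N$ there are $m$ such diagonals, and on each of them the $x$-coordinates fill one residue class modulo $m$. Any choice of these classes gives disjoint squares. Since $y\equiv x-c\pmod m$, we obtain a permutation exactly when the $m$ classes are distinct. This gives $2m\cdot m!$ interleavers. The other case gives equally many, which proves (i).

*Step 4: the case $r>0$.* Step 2 now applies in both directions. Number the vertical chains by $i\in\mathbb Z$ from left to right, and the horizontal chains by $j\in\mathbb Z$ from bottom to top.

Successive squares of a horizontal chain differ by $s$ in $u$ and by less than $s$ in $v$. They are therefore neighbors on some horizontal line, and their values of $i$ differ by one. Likewise $j$ advances by one along a vertical chain. So each label $(i,j)\in\mathbb Z^2$ belongs to exactly one square, whose corner has the form

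$$u=si+\beta_j,\qquad v=sj+\alpha_i. \tag{8}$$

The periods $(N,N)$ and $(N,-N)$ shift all labels by fixed integer vectors, which we name $(B_+,A_-)$ and $(B_-,-A_+)$. By Step 1, the period $(2N,0)$ advances $i$ by $s$, and $(0,2N)$ advances $j$ by $s$. Hence $B_++B_-=A_++A_-=s$. Set $a=A_+-A_-$ and $b=B_+-B_-$, so that $a\equiv b\equiv s\pmod2$. From (8),

$$\begin{aligned}\alpha_{i+B_+}-\alpha_i&=N-sA_-,&\quad \alpha_{i+B_-}-\alpha_i&=sA_+-N,\\ \beta_{j+A_-}-\beta_j&=N-sB_+,& \beta_{j+A_+}-\beta_j&=sB_--N.\end{aligned}\tag{9}$$

Computing $\alpha_{i+B_+B_-}-\alpha_i$ in two ways gives $B_-(N-sA_-)=B_+(sA_+-N)$. This is (4), or equivalently $ab=r$.

The right-hand sides of (9) now become $aB_+$, $aB_-$, $-bA_-$ and $-bA_+$. Thus $\alpha_i-ai$ has period $g$ and $\beta_j+bj$ has period $h$. Since $u\equiv v\pmod2$, both sequences are constant modulo $2$. We can therefore write

$$\alpha_i=\alpha_0+ai+2\theta_i,\qquad \beta_j=\beta_0-bj-2\phi_j, \tag{10}$$

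which is (5) up to translation.

The numbers $a$ and $b$ have the same sign. Inverting $\pi$ replaces $v$ by $-v$ and reverses both signs. So exactly one of $\pi$ and $\pi^{-1}$ has $a,b>0$, and we assume it is $\pi$.

The increments $\alpha_{i+1}-\alpha_i$ and $\beta_{j+1}-\beta_j$ have absolute value less than $s$. If both were negative, the squares $(i,j)$ and $(i+1,j+1)$ would overlap. If both were positive, the squares $(i+1,j)$ and $(i,j+1)$ would overlap. Since $a,b>0$, some increment of $\alpha$ is positive and some increment of $\beta$ is negative. Hence $\beta$ is nonincreasing and $\alpha$ is nondecreasing. This is (D1).

The values of $X$ form a union of $gh$ cosets of $\gcd(gA_+,hB_-)\mathbb Z$, one for each $(i \bmod g,\ j\bmod h)$. This gcd is a multiple of $gh$. The corresponding statement holds for $Y$. Therefore

$$X\text{ and }Y\text{ both map onto }\mathbb Z\iff\text{(D2) and (D3) hold}. \tag{11}$$

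As $\pi$ is a permutation, the dither is admissible.

*Step 5: the converse and the count.* Take a factorization and an admissible dither, and define squares by (8) and (10). By (D1), differences of labels satisfy

$$\Delta i\ge1,\ \Delta j\le0\ \Rightarrow\ \Delta u\ge s,\qquad \Delta i\ge0,\ \Delta j\ge1\ \Rightarrow\ \Delta v\ge s. \tag{12}$$

Up to sign this covers every nonzero difference, so the squares are disjoint.

The label shifts $(B_+,A_-)$ and $(B_-,-A_+)$ move $(X,Y)$ by $(N,0)$ and $(0,N)$. By (4) they generate a sublattice of index $N$. So there are $N$ points modulo $N\mathbb Z^2$, and by (11) they form the graph of a permutation.

By (12), the label $i$ increases along every horizontal line and $j$ increases along every vertical line. The given labels thus agree with those of Step 4. Consequently the data $(a,b,\theta,\phi)$ can be recovered from $\pi$ and the point labeled $(0,0)$.

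Finally, count the interleavers with $a,b>0$ together with one marked point, labeled $(0,0)$. The marked point has $N^2$ possible positions, so $\tfrac12K_s(N)\cdot N=N^2\sum W(a,b)$. ∎

The set (5) is invariant under the translations $g(A_+,A_-)$ and $h(B_-,-B_+)$. By (D2), it follows that $\pi(x+gh)-\pi(x)$ is constant modulo $N$, and likewise for $\pi^{-1}$. So for $0<r<s$, every interleaver that meets the bound is an almost regular permutation in the sense of [12], with a period dividing $r$.

**Corollary 1:** Let $N$ be tight, with $s$ odd and $\gcd(N,s)=1$. Then every interleaver of spread $s$ is affine, and

$$K_s(N)=2N\cdot\#\Bigl\{a\ge1:\ a\mid r,\ \gcd\Bigl(\tfrac{s^2-a^2}4,\,N\Bigr)=1\Bigr\}. \tag{13}$$

If in addition $N$ is prime, $K_s(N)$ is $2N$ times the number of divisors of $r$.

**Proof:** The number $r$ is odd, so every divisor $a$ gives a factorization. By (4), $g$ and $h$ divide both $s$ and $N$. Hence $g=h=1$, the dither is zero, and only (D2) is a restriction. Since $\gcd(A_+,A_-)=1$, (4) gives $\gcd(A_\pm,B_\mp)=\gcd(A_\pm,N)$. So (D2) says that $A_+A_-=(s^2-a^2)/4$ is coprime to $N$. For prime $N$ this always holds, because $0<A_\pm<N$. ∎

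Theorem 2 also shows that inequality (8) of [1] cannot hold for all spreads up to $s_{\max}$. At $N=2m^2$ and spread $2m$, it would give at least $N!\,(1-2/m)^{4mN}\ge N!\,e^{-9N}$ interleavers for large $m$. The true number is $4m\cdot m!$. The derivation in [1] rests on its correlation inequality (21), which is not proved there.

## IV. Blocklengths at Which the Bound Fails

**Theorem 3:** If $N\ge5$ is tight and $s_{\max}(N)=s$, then

$$N\equiv s\pmod 2\qquad\text{and}\qquad\gcd(N,12)\mid s. \tag{14}$$

Conversely, outside a set of density zero, every tight $N$ satisfying (14) has a linear interleaver of spread $s$. The tight blocklengths with $s_{\max}(N)=s-1$ have relative density $95/144$ among all tight blocklengths.

**Proof:** *Necessity.* Condition (14) holds when $N=2m^2$, so let $r>0$. Take a factorization with an admissible dither. If $s$ is even, then so are $a$ and $b$, and $N=(s^2+ab)/2$ is even.

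Suppose that $p\in\{2,3\}$ divides $N$ but not $s$. Then $p\nmid gh$, and $p$ divides exactly one of $A_+$ and $A_-$. For $p=2$ this holds because their sum $s$ is odd. For $p=3$ it holds because $3\nmid r$, so that $3\mid s^2-a^2$. By (4), $p\mid A_\pm$ implies $p\mid B_\mp$. This contradicts (D2).

It remains to exclude $4\mid N$ with $s\equiv2\pmod4$. In this case $r\equiv4\pmod8$, so $a\equiv b\equiv2\pmod4$. The numbers $A_\pm$ and $B_\pm$ are then even, and $g\equiv h\equiv2\pmod4$.

Put $\xi_i=A_+i+\theta_i$ for $0\le i<g$, and $\eta_j=B_-j-\phi_j$ for $0\le j<h$. Then
$$X=\xi_i+\eta_j,\qquad Y=(si-\xi_i)+(\eta_j-sj).$$
Let $\omega=\sqrt{-1}$, so that $\omega^s=-1$. By (D3), the sums of $(-1)^X$, of $\omega^X$ and of $\omega^Y$ all vanish. After conjugating one factor in the last sum, this reads

$$\begin{gathered}\Bigl(\sum_i(-1)^{\xi_i}\Bigr)\Bigl(\sum_j(-1)^{\eta_j}\Bigr)=0,\qquad \Bigl(\sum_i\omega^{\xi_i}\Bigr)\Bigl(\sum_j\omega^{\eta_j}\Bigr)=0,\\ \Bigl(\sum_i(-1)^i\omega^{\xi_i}\Bigr)\Bigl(\sum_j(-1)^j\omega^{\eta_j}\Bigr)=0.\end{gathered}\tag{15}$$

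By the symmetry of (15) we may assume $\sum_j(-1)^{\eta_j}=0$. Then exactly $h/2$ of the $\eta_j$ are even, and $h/2$ is odd. The other two sums over $j$ therefore have odd real part and are nonzero. So the corresponding two sums over $i$ vanish. Adding them gives $\sum_{i\text{ even}}\omega^{\xi_i}=0$. But this sum has $g/2$ terms, and an odd number of fourth roots of unity cannot sum to zero. This proves (14).

*Sufficiency for almost all $N$.* Call a prime *bad* for a factorization if it divides $\gcd(A_+,B_-)$ or $\gcd(A_-,B_+)$. By (4), a bad prime divides $N$. If there is no bad prime, then the zero dither is admissible by (11), and it gives a linear interleaver of spread $s$.

Fix an integer $P\ge5$, put $D=2\prod_{p\le P}p$, and restrict $s$ to one residue class modulo $D$. Let $a_0=1$ if $s$ is odd, $a_0=2$ if $4\mid s$, and $a_0=4$ otherwise. Under (14), $r$ is respectively odd, a multiple of $4$, or a multiple of $8$.

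By Dirichlet's theorem, the reciprocals of the primes in any reduced residue class have a divergent sum. So there is a finite set $\mathcal L$ of primes $\ell>P$ such that

- $a_0\ell\equiv2s\pmod p$ for every prime $p$ with $5\le p\le P$ and $p\nmid s$, and
- $\ln P\le\sum_{\ell\in\mathcal L}1/\ell\le\ln P+1$.

Suppose that (14) holds and that some $\ell\in\mathcal L$ divides $r>0$. Then $a=a_0\ell$, $b=r/a$ is a factorization. No prime $p\le P$ is bad for it:

- For $p=2$, either $s$ and $N$ are odd, or $s$ is even and both $A_\pm$ are odd.
- If $p$ is odd and $p\mid s$, then $p\nmid a$, so $p\nmid A_\pm$.
- If $p=3$ and $3\nmid s$, then $3\nmid N$.
- Otherwise $2A_+\equiv3s$ and $2A_-\equiv-s$ are nonzero modulo $p$.

Now count the pairs $(s,r)$ with $0<r<s\le L$ and $s$ in the chosen class. Implied constants may depend on $P$. Since $\prod_{\ell\in\mathcal L}(1-1/\ell)\le1/P$, at most $L^2/(DP)+O(L)$ pairs have no $\ell\in\mathcal L$ dividing $r$.

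If a prime $p>P$ is bad for $a=a_0\ell$, then $p\le L$, $s\equiv\pm a\pmod p$ and $b\equiv-a\pmod p$. The number of pairs for which this happens is at most

$$\sum_{\ell\in\mathcal L}\ \sum_{P<p\le L}2\Bigl(\frac L{Dp}+1\Bigr)\Bigl(\frac L{\ell p}+1\Bigr)\le\frac{2(\ln P+1)L^2}{DP}+O(L\ln L). \tag{16}$$

Summing over the $D$ classes, the exceptional blocklengths with $s\le L$ number at most $(2\ln P+3)L^2/P+O(L\ln L)$. There are $L^2/2+O(L)$ blocklengths with $s\le L$, and $P$ is arbitrary. So the exceptions have density zero.

*The density.* For each $s$, the tight $N$ form an interval of $s/2+O(1)$ integers. Hence the pair $(N,s)$ is equidistributed modulo $12$ over tight $N$. Condition (14) admits $7$ of the $16$ pairs modulo $4$, and $7$ of the $9$ pairs modulo $3$. The bound is therefore met with relative density $49/144$. Theorem 1 gives $s_{\max}(N)=s-1$ for the remaining $95/144$. ∎

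When $\gcd(N,s)=1$, equation (7) and its vertical analogue say that $x\pm\pi(x)$ are both permutations. In that case the obstruction from $2$ or $3$ dividing $N$ is Pólya's obstruction for queens on a torus [13].

Condition (14) fails, for example, at the tight blocklengths $9,14,19,20,26$ and $27$. It also gives
$$s_{\max}(1024)=44,\qquad s_{\max}(65536)=361,$$
against sphere bounds of $45$ and $362$.

The exceptional set in Theorem 3 is not empty. The blocklength $N=119$ has $s=15$ and $r=13$, and it satisfies (14). The two values of $(s^2-a^2)/4$ are $56$ and $14$, and both share the factor $7$ with $N$. So (13) gives $K_{15}(119)=0$.

## V. Meeting the Bound at Loose Blocklengths

**Theorem 4:** Let $N\ge5$ be loose. Then $s_{\max}(N)=s$ in each of the following cases:

(i) $N$ and $s$ are both odd;

(ii) $s=2m$ and $\gcd(N,m(m+1))=1$.

**Proof:** (i) Write $s=2m-1$ and $N=2m^2-q$. Then $q$ is odd and $1\le q\le m$. Put $k=m-q$ and, for $\tau\in\mathbb Z$,

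$$F(\tau)=\Bigl\lfloor\frac{q\tau-(q+1)/2}{2m}\Bigr\rfloor,\qquad Z(\tau)=m\tau-F(\tau). \tag{17}$$

Call the integer interval $[Z(\tau),Z(\tau+1))$ *block* $\tau$. It has length $m-1$ if $|q\tau|_{2m}\le(q-1)/2$, in which case we call $\tau$ *short*. Otherwise it has length $m$. Since $Z(\tau+2m)=Z(\tau)+N$, exactly $q$ of any $2m$ consecutive blocks are short.

*A partition of $\mathbb Z_N$.* For $0\le i<k$, and for each short $\tau$ modulo $2m$, define subsets of $\mathbb Z_N$ by
$$E_i=\{Z(\tau')+i:\tau'\in\mathbb Z\},\qquad G_\tau=\{Z(\tau)+k-1+mt:1\le t\le2m-1\}.$$
The $t$-th element of $G_\tau$ equals $Z(\tau+t)+k-1+c$, where $c$ counts the short blocks among $\tau,\dots,\tau+t-1$. Here $1\le c\le q$, and $c\le q-1$ if $\tau+t$ is short. So this element lies in block $\tau+t$, beyond its first $k$ places. The element determines $\tau$, as the $c$-th short block preceding its own block.

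All these sets are therefore disjoint. Their sizes add up to $2mk+(2m-1)q=N$, so they partition $\mathbb Z_N$.

*The interleaver.* For each $j\in\mathbb Z$, let $n_j$ be the unique integer with $|qn_j-mj|\le(q-1)/2$. The $n_j$ are strictly increasing, and $n_{j+q}=n_j+m$. So they occupy $q$ residue classes modulo $m$. Label the other $k$ classes $0,\dots,k-1$ in any order.

For each $n\in\mathbb Z$ we define a set of points called *strand* $n$.

- If the class of $n$ has label $i$, take the points $(Z(\tau)+i,\ Z(\tau+2n)+i)$ for all $\tau\in\mathbb Z$.
- If $n=n_j$, put $\tau=mj-n$. Take the points
$$(Z(\tau)+k-1+mt,\ Z(\tau+2n)+k-1+mt),\qquad1\le t\le2m-1,$$
and their translates by multiples of $(N,N)$.

In the second case $\tau$ and $\tau+2n$ are both short, because $q$ is odd and so $q(mj\pm n)\equiv\pm(qn-mj)\pmod{2m}$.

Each strand is invariant under $(N,N)$. Again because $q$ is odd, strand $n+m$ is strand $n$ shifted by $(0,N)$. Modulo $N$, a strand of the first kind matches $E_i$ with itself. A strand of the second kind matches $G_\tau$ with $G_{\tau+2n}$. Since $\tau\equiv-n$ and $\tau+2n\equiv n\pmod m$, the strands $0,\dots,m-1$ use each set exactly once on each side. The strands thus form the graph of a permutation.

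*The spread.* Every point of strand $n$ satisfies
$$y-x=2mn-J,\qquad J=F(\tau+2n)-F(\tau)\in\{\lfloor qn/m\rfloor,\lceil qn/m\rceil\}.$$
If $\tau$ and $\tau+2n$ are both short, the two remainders discarded in (17) lie in $[2m-q,2m-1]$. Then $|2qn-2mJ|\le q-1$, which means $n=n_J$.

This has two consequences. First, $J=j$ on strand $n_j$. Second, on a strand of the first kind, $\tau$ and $\tau+2n$ are never both short.

If $n_j<n<n_{j+1}$, then $j<qn/m<j+1$, so $J\in\{j,j+1\}$. Hence, from any point of strand $n$ to any point of strand $n+1$, the value of $J$ rises by at most $1$, and $y-x$ rises by at least $2m-1$. Points of different strands are therefore at distance at least $s$.

Along a strand of the first kind, $x+y$ advances by at least $2m-1$ at each step, by the second consequence. Along a strand of the second kind, it advances by $2m$ or by $2(2m-q)\ge2m$. So the spread is $s$.

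(ii) Define $\pi((m+1)t)=mt$ modulo $N$. In the coordinates $u=x+y$, $v=x-y$, every difference of two graph points satisfies $\Delta u\equiv(s+1)\Delta v\pmod{2N}$. If $\Delta v=0$ and the points are distinct, then $|\Delta u|\ge2N$. If $1\le\Delta v<s$, then
$$s<(s+1)\Delta v\le s^2-1<2N-s,$$
so $|\Delta u|>s$. Thus the spread is $s$. ∎

The range $r<s$ in Theorem 3 cannot be extended even to $r\le s$. For $m\equiv3\pmod6$, the blocklength $N=m(2m-1)$ has $r=s$ and violates (14) at the prime $3$. Yet it meets the bound, by Theorem 4(i).

**Corollary 2:** For a prime $N\ge5$, $s_{\max}(N)=s-1$ if $s$ is even and $2N<s^2+s$. Otherwise $s_{\max}(N)=s$.

**Proof:** For tight $N$, use Theorems 1 and 3 when $s$ is even, and Corollary 1 when $s$ is odd. For loose $N$, use Theorem 4. ∎

## VI. Conclusion

The sphere bound exceeds the largest spread by at most one, and it does exceed it on a set of blocklengths of lower density at least $95/288$. At tight blocklengths all interleavers that meet the bound have been described, and for $r>0$ their number is governed by the factorizations of $r$. We have not determined which of the two values $s_{\max}(N)$ takes at the loose blocklengths outside Theorem 4.
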